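# Tractable Multiperspective Reasoning Revisited: A Short Proof for Satisfiability in Standpoint $\mathcal{EL}+$

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint $\mathcal{EL}+$ adds standpoint-indexed modalities and negated axioms to the description logic $\mathcal{EL}$ with role chains and self-loops. Gómez Álvarez, Rudolph, and Strass state that its satisfiability and statement entailment problems are PTime-complete. Their argument uses an extensive normalisation, a large deduction calculus, and a model built in infinitely many stages.

We give a short, self-contained proof that satisfiability is PTime-complete for the full logic. It leaves concepts unnormalised and reads a model directly off a saturated set of facts. The same proof gives PTime-completeness of entailment for all statements other than diamond formulas with two or more negated axioms. This exception cannot be dropped: entailment is undecidable for one fixed such formula, so the unrestricted entailment claim is false.

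## 1 Introduction

Ontologies that cover the same domain often disagree about the meaning of its terms. *Standpoint logic* (Gómez Álvarez and Rudolph 2021) keeps such views side by side. It models a standpoint $\mathsf s$ as a set of interpretations, called *precisifications*, over which the operators $\Box_{\mathsf s}$ and $\Diamond_{\mathsf s}$ quantify. For large ontologies, one would like to add these operators to the description logic $\mathcal{EL}$ (Baader, Brandt, and Lutz 2005) without losing polynomial-time reasoning.

A small example shows the type of inference required.

**Example 1 (Second Opinion).** Radiology finds a lesion in patient $p$. Pathology considers any such lesion possibly malignant, and radiology treats whatever is malignant for pathology as suspicious:

$$\begin{aligned}
&\Box_{\mathsf{Rad}}[(\exists\mathtt{HasPart}.\mathtt{Lesion})(p)],\\
&\Box_{\mathsf{Rad}}[\mathtt{Lesion}\sqsubseteq\Diamond_{\mathsf{Path}}\mathtt{Malignant}],\\
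&\Box_{\mathsf{Path}}[\mathtt{Malignant}\sqsubseteq\Box_{\mathsf{Rad}}\mathtt{Suspicious}].
\end{aligned}$$

It follows that $p$ has a suspicious part according to radiology. The inference needs only two pieces of information about this unnamed part: where it was introduced (as a lesion under $\mathsf{Rad}$) and what is assumed of it in the current precisification (malignancy). ◊

Gómez Álvarez, Rudolph, and Strass (2023a) gave a polynomial tableau algorithm for Standpoint $\mathcal{EL}$. In a second paper (2023b), which we call GRS and cite by the numbering of its arXiv version, they added role chains, self-loops, negated axioms, and standpoint intersections. Its main result states that satisfiability and statement entailment in this logic, Standpoint $\mathcal{EL}+$, are PTime-complete. The argument, which is the only one we know of, uses 20 normalisation rules and 42 deduction rules. The rule removing boxes from left-hand sides needs a model construction of its own. Completeness is argued by enlarging a structure in stages, with case distinctions over axiom shapes and over old and new precisifications.

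We prove the satisfiability result in full with sixteen rules. Three changes account for the simplification.

- All statements become Horn clauses over axioms and standpoint names. Concepts and role chains are never decomposed, and boxes on the left need no elimination.
- One rule carries all information between standpoints.
- The model has an explicit definition. Each element cycles through its possible descriptions as the precisification varies, and one induction on concepts verifies the construction.

We also obtain the entailment result, except for queries $\Diamond_{\mathsf s}[\mu]$ in which $\mu$ contains two or more negated axioms. For these the claim of GRS is false, since the problem is undecidable. We replace their calculus, rather than reprove its completeness, because it misses a refutation when instantiated over the concepts of the input.

Several ingredients come from earlier work. Our facts about unnamed elements express the same information as the extended inclusions $\Box_{\mathsf t}[F\sqsubseteq\Box_{\mathsf s}[D\Rightarrow C]]$ of GRS. We also adapt their witness standpoints and their encoding of violated role inclusions. The non-modal rules follow Baader, Brandt, and Lutz (2005), in the normalisation-free style of Kazakov, Krötzsch, and Simančík (2014), with loops kept apart from other edges as in Krötzsch (2010). Obtaining worlds by rearranging elements of equal modal type is familiar from quasi-models (Wolter and Zakharyaschev 1998) and is used for standpoints by Gómez Álvarez and Rudolph (2025). Lutz and Schröder (2010) proved a related tractability result for $\mathcal{EL}$ with probability operators that resemble a single box and diamond.

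Section 2 defines the logic and reduces reasoning to clause satisfiability. Section 3 presents the calculus and the model. Section 4 gives the two negative results, and Section 5 concludes. The appendix contains all remaining proofs in full.

## 2 Syntax, Semantics, and Normalisation

**Syntax.** Fix sets of concept names $A$, role names $R$, individual names $a,b$, and standpoint names $\mathsf s$, the last including $*$. *Concepts* are given by

$$C ::= \top\mid\bot\mid A\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathsf{Self}\mid\Box_{\mathsf s}C\mid\Diamond_{\mathsf s}C.$$

- An *axiom* is a general concept inclusion (GCI) $C\sqsubseteq D$, a role inclusion axiom (RIA) $R_1\circ\dots\circ R_n\sqsubseteq R$ with $n\ge1$, or an assertion $C(a)$ or $R(a,b)$.
- A *literal* is an axiom $\xi$ or its negation $\neg\xi$.
- A *formula* is $\Box_{\mathsf s}[\mu]$ or $\Diamond_{\mathsf s}[\mu]$, where $\mu$ is a conjunction of literals.
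- A *sharpening* is $\mathsf s_1\cap\dots\cap\mathsf s_n\preceq\mathsf u$, where $n\geq1$ and $\mathsf u$ is a standpoint name or $\mathbf 0$.

A *statement* is a formula or a possibly negated sharpening. A *knowledge base* is a finite set of statements. As in GRS, roles are subject to no regularity or simplicity conditions.

**Semantics.** A *structure* $\mathfrak D=\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications. The map $\sigma$ gives every standpoint name a non-empty subset of $\Pi$, with $\sigma(*)=\Pi$, and we put $\sigma(\mathbf 0)=\emptyset$. The map $\gamma$ gives every $\pi\in\Pi$ an ordinary interpretation $\cdot^\pi$ over $\Delta$. An individual name $a$ denotes the same element $a^{\mathfrak D}$ at every $\pi$. The constructors $\top,\bot,\sqcap,\exists R.C$ have their usual meaning, $(\exists R.\mathsf{Self})^\pi=\{\delta\mid(\delta,\delta)\in R^\pi\}$, and

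$$(\Box_{\mathsf s}C)^\pi=\bigcap_{\pi'\in\sigma(\mathsf s)}C^{\pi'},\qquad(\Diamond_{\mathsf s}C)^\pi=\bigcup_{\pi'\in\sigma(\mathsf s)}C^{\pi'}.$$

We call $\bot$ and the concepts $\Box_{\mathsf s}C$ and $\Diamond_{\mathsf s}C$ *rigid*. Their extensions do not depend on $\pi$.

Literals are evaluated at a precisification in the usual way. The structure satisfies $\Box_{\mathsf s}[\mu]$ if $\mu$ holds at all $\pi\in\sigma(\mathsf s)$, and $\Diamond_{\mathsf s}[\mu]$ if it holds at some. It satisfies the sharpening above if $\bigcap_i\sigma(\mathsf s_i)\subseteq\sigma(\mathsf u)$, and its negation otherwise. Models and entailment are defined as usual.

**Normalisation.** Our normal form places no restriction on the shape of concepts.

An *atom* is an axiom or a standpoint name, where $\mathsf s$ holds at $\pi$ iff $\pi\in\sigma(\mathsf s)$. As an atom, $\mathbf 0$ abbreviates $\top\sqsubseteq\bot$, which holds nowhere. A *clause* is an implication $\alpha_1\wedge\dots\wedge\alpha_n\to\alpha$ between atoms, with $n\ge0$. A structure satisfies it if it holds at every precisification.

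We translate a knowledge base $\mathcal K$ into a clause set $\mathcal H(\mathcal K)$ as follows, using a fresh standpoint name $\mathsf v$ for each statement.

| Statement | Clauses |
|---|---|
| $\Box_{\mathsf s}[\mu]$ | $\mathsf s\to\xi$ for each positive literal $\xi$ of $\mu$, and $\mathsf s\wedge\xi\to\mathbf 0$ for each negative literal $\neg\xi$ |
| $\Diamond_{\mathsf s}[\mu]$ | $\mathsf v\to\mathsf s$, and the clauses for $\Box_{\mathsf v}[\mu]$ |
| $\mathsf s_1\cap\dots\cap\mathsf s_n\preceq\mathsf u$ | $\mathsf s_1\wedge\dots\wedge\mathsf s_n\to\mathsf u$ |
| $\neg(\mathsf s_1\cap\dots\cap\mathsf s_n\preceq\mathsf u)$ | $\mathsf v\to\mathsf s_i$ for each $i$, and $\mathsf v\wedge\mathsf u\to\mathbf 0$ |

**Definition 1 (Normal Form).** A finite clause set $\mathcal H$ is in *normal form* if:

- **(N1)** no RIA occurs to the left of an arrow;
- **(N2)** $\mathcal H$ contains the clause $\to *$ and mentions an individual name;
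- **(N3)** for every concept $\Diamond_{\mathsf u}C$ and individual name $a$ occurring in $\mathcal H$, there is a standpoint name $\mathsf v$ such that $\mathcal H$ contains $\mathsf v\to\mathsf u$ and $\mathsf v\wedge(\Diamond_{\mathsf u}C)(a)\to C(a)$. ◊

**Lemma 1.** *(a) Every model of $\mathcal H(\mathcal K)$ is a model of $\mathcal K$. Every model of $\mathcal K$ becomes a model of $\mathcal H(\mathcal K)$ by reinterpreting the fresh names.*

*(b) Every finite clause set can be turned, in polynomial time, into an equisatisfiable one in normal form.*

**Reasoning problems and reductions.** We consider two tasks.

> **Problem:** Knowledge base satisfiability
> **Input:** A knowledge base $\mathcal K$.
> **Question:** Does $\mathcal K$ have a model?

> **Problem:** Statement entailment
> **Input:** A knowledge base $\mathcal K$ and a statement $\phi$.
> **Question:** Does $\mathcal K\models\phi$ hold?

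Call $\phi$ *admissible* unless it is a formula $\Diamond_{\mathsf s}[\mu]$ with two or more negated axioms in $\mu$. This condition concerns only the query, and $\mathcal K$ is always arbitrary. There are three types of admissible query.

- A possibly negated sharpening is entailed iff adding its complement to $\mathcal K$ gives an unsatisfiable knowledge base.
- The formula $\Box_{\mathsf s}[\lambda_1\wedge\dots\wedge\lambda_n]$ is entailed iff every $\mathcal K\cup\{\Diamond_{\mathsf s}[\bar\lambda_i]\}$ is unsatisfiable, where $\bar\lambda_i$ is the complement of $\lambda_i$.
- The formula $\Diamond_{\mathsf s}[\xi_1\wedge\dots\wedge\xi_n\wedge\neg\xi]$ fails exactly in the structures satisfying the clause $\mathsf s\wedge\xi_1\wedge\dots\wedge\xi_n\to\xi$. So it is entailed iff $\mathcal H(\mathcal K)$, with fresh names chosen outside the query, is unsatisfiable together with this clause. If there is no negated axiom, take $\xi=\mathbf 0$.

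With Lemma 1, this proves the following.

**Theorem 2.** *Knowledge base satisfiability and entailment of admissible statements are PTime Turing reducible to satisfiability of clause sets in normal form.*

## 3 Refutation-Complete Deduction Calculus for Normalised Clause Sets

Fix $\mathcal H$ in normal form. Let $\mathsf{ST}$ and $\mathsf{IN}$ be its standpoint and individual names. Let $\mathsf{CT}$ consist of $\top$, $\bot$, and all concepts occurring in $\mathcal H$, including subconcepts.

We describe an element by the two pieces of information from Example 1. A *kind* is a name $a\in\mathsf{IN}$ or a concept $\Diamond_{\mathsf s}C$ with $\mathsf s\in\mathsf{ST}$ and $C\in\mathsf{CT}$. A *term of kind $k$* is a pair $\langle k,D\rangle$ with $D\in\mathsf{CT}$, where $D=\top$ if $k\in\mathsf{IN}$. We write $k$ for $\langle k,\top\rangle$ and put

$$w_{\mathsf s}(C):=\langle\Diamond_{\mathsf s}C,\,C\rangle.$$

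At a precisification $\pi$, a term $x$ denotes a set $[\![x]\!]^\pi$. This is $\{a^{\mathfrak D}\}$ for $x=a$, and $k^\pi\cap D^\pi$ for any other $x=\langle k,D\rangle$. Thus $[\![k]\!]^\pi$ is independent of $\pi$, and

$$[\![w_{\mathsf s}(C)]\!]^\pi=C^\pi\quad\text{for all }\pi\in\sigma(\mathsf s).\tag{1}$$

A *fact* is a name in $\mathsf{ST}$, a GCI or RIA occurring in $\mathcal H$, or one of the following expressions. Here $x,y$ are terms, $C\in\mathsf{CT}$, and $R$ occurs in $\mathcal H$.

| Fact | Holds at $\pi$ if |
|---|---|
| $C(x)$ | $[\![x]\!]^\pi\subseteq C^\pi$ |
| $R^1(x,y)$ | every element of $[\![x]\!]^\pi$ has an $R^\pi$-successor in $[\![y]\!]^\pi$ |
| $R^0(x,y)$ | $x,y\in\mathsf{IN}$ and $R(x,y)$ holds at $\pi$, or $x=y$ and $[\![x]\!]^\pi\subseteq(\exists R.\mathsf{Self})^\pi$ |

Note that $R^0(x,y)$ implies $R^1(x,y)$. We identify the assertions $C(a)$ and $R(a,b)$ with the equivalent facts $C(a)$ and $R^0(a,b)$, so every atom of $\mathcal H$ is a fact.

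The calculus in Figure 1 derives judgements $\mathsf s\vdash\varphi$, meaning that the fact $\varphi$ holds throughout $\sigma(\mathsf s)$. Only rule instances composed of facts are allowed. A term $\langle k,D\rangle$ is called *$\mathsf s$-possible* if

$$D=\top,\qquad\text{or}\qquad k=\Diamond_{\mathsf s}D,\qquad\text{or}\qquad\mathsf s\vdash(\Diamond_{\mathsf s}D)(k).$$

In particular, every kind $k$ and every $w_{\mathsf s}(C)$ is $\mathsf s$-possible. A *refutation* is a derivation of $\mathsf s\vdash\bot(a)$ for some $\mathsf s\in\mathsf{ST}$ and $a\in\mathsf{IN}$.

---

In (A.1)–(M.3), all premises and conclusions carry the same prefix "$\mathsf s\vdash$", for any $\mathsf s\in\mathsf{ST}$.

*Clauses and axioms*

- (A.1) $\ \Longrightarrow\ \mathsf s$
- (A.2) $\ \alpha_1,\dots,\alpha_n\ \Longrightarrow\ \alpha$, for each clause $\alpha_1\wedge\dots\wedge\alpha_n\to\alpha$ of $\mathcal H$
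- (A.3) $\ C\sqsubseteq D,\ C(x)\ \Longrightarrow\ D(x)$
- (A.4) $\ D(w_{\mathsf s}(C))\ \Longrightarrow\ C\sqsubseteq D$
- (A.5) $\ R_1\circ\dots\circ R_n\sqsubseteq R,\ R_1^{e_1}(x_0,x_1),\dots,R_n^{e_n}(x_{n-1},x_n)\ \Longrightarrow\ R^{\max_j e_j}(x_0,x_n)$

*Concept constructors*

- (C.1) $\ \Longrightarrow\ \top(x),\ D(x)$, for $x=\langle k,D\rangle$
- (C.2) $\ \bot(x)\ \Longrightarrow\ C(x)$
- (C.3) $\ C(x),\ D(x)\ \Longleftrightarrow\ (C\sqcap D)(x)$
- (C.4) $\ R^0(x,x)\ \Longleftrightarrow\ (\exists R.\mathsf{Self})(x)$
- (C.5) $\ (\exists R.C)(x)\ \Longrightarrow\ R^1(x,w_{\mathsf s}(C))$
- (C.6) $\ R^e(x,y),\ C(y)\ \Longrightarrow\ (\exists R.C)(x)$
- (C.7) $\ R^e(x,y),\ \bot(y)\ \Longrightarrow\ \bot(x)$

*Modalities*

- (M.1) $\ \mathsf u,\ (\Box_{\mathsf u}C)(x)\ \Longrightarrow\ C(x)$
- (M.2) $\ \mathsf u,\ C(x)\ \Longrightarrow\ (\Diamond_{\mathsf u}C)(x)$
- (M.3) $\ C(k)\ \Longrightarrow\ (\Box_{\mathsf s}C)(k)$, for a kind $k$
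- (M.4) If $M$ is rigid, $x$ is $\mathsf s$-possible, and $\mathsf s\vdash M(x)$, then $\mathsf t\vdash M(y)$ for all $\mathsf t\in\mathsf{ST}$ and all terms $y$ of the same kind as $x$.

*Figure 1: The deduction calculus.*

---

**Example 2 (Continued from Example 1).** Let $w=w_{\mathsf{Rad}}(\mathtt{Lesion})$ and let $k$ be its kind. From $\mathsf{Rad}\vdash(\Diamond_{\mathsf{Path}}\mathtt{Malignant})(w)$, rule (M.4) makes $x=\langle k,\mathtt{Malignant}\rangle$ a $\mathsf{Path}$-possible term. We also have $\mathsf{Path}\vdash(\Box_{\mathsf{Rad}}\mathtt{Suspicious})(x)$. Hence (M.4) and (M.1) give $\mathsf{Rad}\vdash\mathtt{Suspicious}(w)$. ◊

There are polynomially many judgements, and one round of rule applications takes polynomial time. For (A.5), compose the $n$ relations from left to right, retaining only the two end terms and the maximal superscript. Saturation therefore takes polynomial time.

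Soundness follows from the meaning of the facts (Appendix B). For completeness, we exhibit a model.

**Canonical Model Construction.** Assume that there is no refutation. Call a kind $k$ *live* if $\mathsf s\vdash\bot(k)$ holds for no $\mathsf s$. All names in $\mathsf{IN}$ are then live. List $\mathsf{CT}$ as $D_0,\dots,D_{m-1}$ and set

$$\Delta=\{k\mid k\text{ live}\}\times\mathbb N,\qquad\Pi=\mathsf{ST}\times\{0,\dots,m-1\},\qquad\sigma(\mathsf u)=\{(\mathsf s,i)\in\Pi\mid\mathsf s\vdash\mathsf u\}.$$

The element $\delta=(k,n)$ has *kind* $k$ and *level* $n$. At $\pi=(\mathsf s,i)$, it *plays* the term

$$\delta_\pi=\begin{cases}\langle k,D_{(n+i)\bmod m}\rangle&\text{if this is an $\mathsf s$-possible term,}\\ k&\text{otherwise.}\end{cases}$$

We interpret names at $\pi=(\mathsf s,i)$ as follows:

- $a^{\mathfrak D}=(a,0)$;
- $\delta\in A^\pi$ iff $\mathsf s\vdash A(\delta_\pi)$;
- $(\delta,\varepsilon)\in R^\pi$ iff either their levels are equal and $\mathsf s\vdash R^0(\delta_\pi,\varepsilon_\pi)$, or $\varepsilon$ has the higher level and $\mathsf s\vdash R^1(\delta_\pi,\varepsilon_\pi)$.

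Names outside $\mathcal H$ are interpreted arbitrarily. This defines a structure $\mathfrak D$: every $(\mathsf u,i)$ lies in $\sigma(\mathsf u)$ by (A.1), while (N2) gives $\sigma(*)=\Pi$ and $\Delta\neq\emptyset$. The levels keep existential witnesses from creating unintended loops.

The construction has three properties.

- **(P1)** Let $\delta$ have kind $k$ and let $M\in\mathsf{CT}$ be rigid. For all $\pi=(\mathsf s,i)$ and $\mathsf t\in\mathsf{ST}$, we have $\mathsf s\vdash M(\delta_\pi)$ iff $\mathsf t\vdash M(k)$. In particular, $\mathsf s\nvdash\bot(\delta_\pi)$.
- **(P2)** If $x$ is $\mathsf s$-possible, then every element of its kind plays $x$ at some $(\mathsf s,i)$.
- **(P3)** If $x$ is $\mathsf s$-possible and $\mathsf s\nvdash\bot(x)$, then at every $(\mathsf s,i)$ there are elements of arbitrarily high level playing $x$.

Property (P1) is (M.4) applied in both directions. For (P2), fix $n$ and vary $i$. For (P3), the kind of $x$ is live by (M.4), so fix $i$ and vary $n$. From these properties we obtain that truth and derivability agree.

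**Lemma 3.** *For all $C\in\mathsf{CT}$, $\delta\in\Delta$, and $\pi=(\mathsf s,i)$, we have $\delta\in C^\pi$ iff $\mathsf s\vdash C(\delta_\pi)$.*

**Lemma 4.** *Let $\alpha$ be an atom of $\mathcal H$ and $\pi=(\mathsf s,i)$. If $\mathsf s\vdash\alpha$, then $\alpha$ holds at $\pi$. The converse is true whenever $\alpha$ is not an RIA.*

Now suppose that the premises of a clause hold at $(\mathsf s,i)$. By (N1) and Lemma 4, they are derived at $\mathsf s$. Rule (A.2) derives the conclusion, which then holds by Lemma 4. Hence $\mathfrak D$ is a model of $\mathcal H$.

**Theorem 5.** *A clause set in normal form is unsatisfiable iff it has a refutation in the calculus of Figure 1.*

Theorems 2 and 5 and the bound on saturation give the upper bounds in our main result.

**Corollary 6.** *In Standpoint $\mathcal{EL}+$, knowledge base satisfiability is PTime-complete. So is statement entailment for all queries other than diamond formulas with two or more negated axioms.*

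For hardness, we use the PTime-completeness of propositional Horn satisfiability (see Dantsin et al. 2001). Translate $A_1\wedge\dots\wedge A_n\to B$ into $\Box_*[A_1\sqcap\dots\sqcap A_n\sqsubseteq B]$, with $\top$ for an empty body and $\bot$ for an empty head. The Horn formula is unsatisfiable iff the resulting knowledge base is, that is, iff the latter entails $\Box_*[\top\sqsubseteq\bot]$.

## 4 Limits of Tractability and of the Earlier Calculus

**Unrestricted entailment.** GRS handle diamond queries through their Lemma 2. It says that an entailed $\Diamond_{\mathsf s}[\mu]$ is witnessed by a formula $\Box_{\mathsf u}[\mu]$ entailed by the normalised knowledge base. However, $\{\Box_*[A(a)],\ \Box_*[A\sqsubseteq\Diamond_*B]\}$ is already in their normal form and entails $\Diamond_*[B(a)]$, but entails no $\Box_{\mathsf u}[B(a)]$.

Theorem 2 closes this gap for admissible queries. For the remaining ones it cannot be closed. In a countermodel of

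$$\phi_0:=\Diamond_*[\neg(\top\sqsubseteq A_1)\wedge\neg(\top\sqsubseteq A_2)],$$

every precisification makes $A_1$ or $A_2$ universal. This provides disjunction, which we combine with the known encoding of grammars by inclusion axioms (cf. Baldoni, Giordano, and Martelli 1998).

**Theorem 7.** *It is undecidable whether a Standpoint $\mathcal{EL}+$ knowledge base, with unrestricted RIAs as in Section 2, entails $\phi_0$.*

Thus Theorem 3 of GRS and the entailment half of their PTime-completeness corollary fail as stated.

**The earlier calculus.** GRS also state that their calculus (their Figure 3) is refutation-complete. Their polynomial bound rests on instantiating its rules with concepts from the input. Consider the knowledge base $\mathcal K_0$, which is in their normal form:

$$\begin{array}{lll}
\Box_{\mathsf s}[\top\sqsubseteq\exists S.A],&\Box_{\mathsf s}[A\sqsubseteq\Box_{\mathsf t}B],&\Box_{\mathsf s}[A\sqsubseteq\Box_{\mathsf t}\exists R.\mathsf{Self}],\\
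\Box_{\mathsf t}[B\sqsubseteq\exists S.B],&\Box_{\mathsf t}[R\circ S\sqsubseteq T],&\Box_{\mathsf t}[\exists T.B\sqsubseteq\bot].
\end{array}$$

**Proposition 8.** *$\mathcal K_0$ is unsatisfiable. The calculus of GRS does not refute it when its concept parameters range over $\top$, $\bot$, self-loop concepts, and the subconcepts of $\mathcal K_0$.*

## 5 Conclusion and Future Work

We proved that satisfiability in Standpoint $\mathcal{EL}+$ is PTime-complete using a small calculus and an explicitly defined model. The argument covers arbitrary Horn clauses over axioms and standpoint names, and shows that polynomially many precisifications always suffice. Entailment is tractable when diamond queries contain at most one negated axiom, and undecidable when two are allowed.

Our undecidability proof uses unrestricted role chains, and we have not determined the complexity of general entailment under regular RIAs. It would also be useful to implement the calculus and compare it with the Datalog prototype of GRS.

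## A Proofs for Section 2

*Proof of Lemma 1.* (a) Box formulas and sharpenings are equivalent to their clauses. The other two types of statement each demand one witnessing precisification. In a model of the clauses, any member of the non-empty set $\sigma(\mathsf v)$ is a witness. Conversely, given a witness $\pi$, put $\sigma(\mathsf v)=\{\pi\}$.

(b) For (N1), replace each premise $R_1\circ\dots\circ R_n\sqsubseteq R$ by $\exists R_1.\cdots\exists R_n.X\sqsubseteq\exists R.X$ with a fresh concept name $X$. The RIA implies this GCI, so the new clause implies the old one. Conversely, at each $\pi$ where the RIA fails, choose a violating pair $(\delta,\varepsilon)$ and put $X^\pi=\{\varepsilon\}$. The two axioms then have the same truth value everywhere.

For (N2), add the valid clauses $\to *$ and $\to\top(a)$ for some $a$.

For (N3), add the required clauses with a fresh $\mathsf v$ each time. This introduces no new concepts or individual names. Any model extends to these clauses by putting $\sigma(\mathsf v)=\{\pi\}$, where $\pi\in\sigma(\mathsf u)$ is chosen to satisfy $C(a)$ if possible. ∎

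## B Proofs for Section 3

*Proof of soundness (Theorem 5).* Fix a model of $\mathcal H$. We show by induction on derivations that if $\mathsf s\vdash\varphi$, then $\varphi$ holds at all $\pi\in\sigma(\mathsf s)$. Since $\sigma(\mathsf s)\neq\emptyset$, this excludes a refutation.

- (A.4) and (C.5) follow from (1).
- For (A.5) with some $e_j=1$, follow successors along the chain, using that $R_j^0$ implies $R_j^1$. If all $e_j=0$, then either all $x_j$ are individual names and we compose role assertions, or all $x_j$ are the same term and we compose loops.
- (M.3) is sound because $[\![k]\!]^\pi$ does not depend on $\pi$.
- For (M.4), let $x=\langle k,D\rangle$ and $\delta\in[\![k]\!]$. Each of the three conditions for $\mathsf s$-possibility gives some $\pi\in\sigma(\mathsf s)$ with $\delta\in D^\pi$. Here we use $\sigma(\mathsf s)\ne\emptyset$ and, for the third condition, the induction hypothesis. So $\delta\in[\![x]\!]^\pi\subseteq M^\pi$. As $M$ is rigid, it contains $[\![k]\!]$, and hence $[\![y]\!]$, at every precisification.

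The other rules are immediate from the semantics. ∎

For completeness, it remains to prove Lemmas 3 and 4.

*Proof of Lemma 3.* We use induction on the concept, simultaneously for all $\delta$ and $\pi=(\mathsf s,i)$. Let $k$ be the kind of $\delta$. Concept names are covered by the definition. The cases $\top$, $\bot$, $\sqcap$, and $\exists R.\mathsf{Self}$ follow from (C.1), (P1), (C.3), and (C.4), respectively.

**Case $\exists R.C$.** If $(\delta,\varepsilon)\in R^\pi$ and $\varepsilon\in C^\pi$, then the induction hypothesis and (C.6) give $\mathsf s\vdash(\exists R.C)(\delta_\pi)$.

Conversely, assume this judgement and let $w=w_{\mathsf s}(C)$. Then $\mathsf s\vdash R^1(\delta_\pi,w)$ by (C.5), so $\mathsf s\nvdash\bot(w)$ by (C.7) and (P1). By (P3), some $\varepsilon$ of higher level than $\delta$ plays $w$ at $\pi$. Thus $(\delta,\varepsilon)\in R^\pi$, and $\varepsilon\in C^\pi$ by (C.1) and the induction hypothesis.

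**Case $\Box_{\mathsf u}C$.** Let $\delta\in(\Box_{\mathsf u}C)^\pi$. By (P2), $\delta$ plays $k$ at some $(\mathsf u,j)\in\sigma(\mathsf u)$, so $\mathsf u\vdash C(k)$ by the induction hypothesis. Now (M.3) and (P1) give $\mathsf s\vdash(\Box_{\mathsf u}C)(\delta_\pi)$.

Conversely, assume this judgement and let $\pi'=(\mathsf t,j)\in\sigma(\mathsf u)$. Then $\mathsf t\vdash\mathsf u$, and $\mathsf t\vdash(\Box_{\mathsf u}C)(\delta_{\pi'})$ by (P1). Rule (M.1) and the induction hypothesis give $\delta\in C^{\pi'}$.

**Case $\Diamond_{\mathsf u}C$.** Let $\delta\in C^{\pi'}$ for some $\pi'=(\mathsf t,j)\in\sigma(\mathsf u)$. The induction hypothesis and (M.2) give $\mathsf t\vdash(\Diamond_{\mathsf u}C)(\delta_{\pi'})$, so $\mathsf s\vdash(\Diamond_{\mathsf u}C)(\delta_\pi)$ by (P1).

Conversely, assume this judgement. By (P1), $\mathsf t\vdash(\Diamond_{\mathsf u}C)(k)$ for every $\mathsf t$.

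- If $k\notin\mathsf{IN}$, then $\langle k,C\rangle$ is $\mathsf u$-possible. By (P2), $\delta$ plays it at some $\pi'=(\mathsf u,j)$, and $\mathsf u\vdash C(\delta_{\pi'})$ by (C.1).
- If $k=a\in\mathsf{IN}$, take $\mathsf v$ from (N3). Then $\mathsf v\vdash\mathsf u$ and $\mathsf v\vdash C(a)$ by (A.1) and (A.2). Put $\pi'=(\mathsf v,0)$, where $\delta$ plays $a$, the only term of its kind.

In both cases $\pi'\in\sigma(\mathsf u)$, and $\delta\in C^{\pi'}$ by the induction hypothesis. ∎

*Proof of Lemma 4.* For standpoint names and role assertions, both directions hold by construction. For concept assertions, they follow from Lemma 3.

If $\mathsf s\vdash C\sqsubseteq D$, then $C^\pi\subseteq D^\pi$ by (A.3) and Lemma 3. Conversely, let $C^\pi\subseteq D^\pi$ and $w=w_{\mathsf s}(C)$. By (A.4), it suffices to show $\mathsf s\vdash D(w)$. If $\mathsf s\vdash\bot(w)$, use (C.2). Otherwise some $\delta$ plays $w$ at $\pi$, by (P3). Then $\delta\in C^\pi\subseteq D^\pi$ by (C.1) and Lemma 3, and Lemma 3 gives $\mathsf s\vdash D(w)$.

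Finally, let $\mathsf s\vdash R_1\circ\dots\circ R_n\sqsubseteq R$ and $(\delta_{j-1},\delta_j)\in R_j^\pi$ for $1\le j\le n$. Levels never decrease along this path. Its $j$th edge comes from a fact with superscript $e_j$, where $e_j=1$ exactly if the level rises. So $\max_je_j=1$ exactly if $\delta_n$ has a higher level than $\delta_0$, and (A.5) gives $(\delta_0,\delta_n)\in R^\pi$. ∎

## C Proofs for Section 4

*Proof of Theorem 7.* It is undecidable whether two context-free grammars $G_1,G_2$ over an alphabet $\Sigma$ generate a common word (Bar-Hillel, Perles, and Shamir 1961). We may assume that they have no empty productions and that their sets of nonterminals are disjoint. Let $S_1,S_2$ be the start symbols, and treat all grammar symbols as role names. Let $\mathcal K$ contain $\Box_*[\lambda]$ for the following literals $\lambda$:

1. $X_1\circ\dots\circ X_n\sqsubseteq X$, for each production $X\to X_1\cdots X_n$;
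2. $\top\sqsubseteq\exists X.\top$, for each $X\in\Sigma$;
3. $\top\sqsubseteq\Diamond_*B$;
4. $\neg(\exists S_j.\Diamond_*[B\sqcap A_j])(a)$, for $j=1,2$.

We show that $\mathcal K\models\phi_0$ iff $L(G_1)\cap L(G_2)\neq\emptyset$.

Let $z$ be a common word, and take any model of $\mathcal K$ and any $\pi$. By item 2, a path labelled $z$ leads at $\pi$ from $a^{\mathfrak D}$ to some $\delta$. By item 1 and induction on grammar derivations, $(a^{\mathfrak D},\delta)\in S_1^\pi\cap S_2^\pi$. By item 3, $\delta\in B^{\pi'}$ for some $\pi'$. By item 4, $\delta$ lies in neither $A_1^{\pi'}$ nor $A_2^{\pi'}$. So $\pi'$ witnesses $\phi_0$.

Now let the languages be disjoint. Take $\Delta=\Sigma^*$ and $\Pi=\{\pi_1,\pi_2\}$, and let $a$ denote the empty word. At both precisifications, interpret each grammar symbol $X$ as $\{(z,zz')\mid z,z'\in\Sigma^*,\ X\Rightarrow^*z'\}$. This satisfies items 1 and 2. At $\pi_j$, interpret $A_j$ as $\Delta$, $A_{3-j}$ as $\emptyset$, and $B$ as $\Delta\setminus L(G_j)$. Item 3 holds by disjointness. Item 4 holds because the $S_j$-successors of $a$ form $L(G_j)$, while $\Diamond_*[B\sqcap A_j]$ denotes its complement. This model of $\mathcal K$ falsifies $\phi_0$. ∎

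*Proof of Proposition 8.* In a model of $\mathcal K_0$, some element belongs to $A$ at an $\mathsf s$-precisification. At any $\mathsf t$-precisification, it has an $R$-loop and an $S$-successor in $B$. It therefore has a $T$-successor in $B$, which is forbidden.

For the second claim, rule labels refer to GRS. Take $\Delta=\{1,2,3\}$ and $\Pi=\{\pi,\pi'\}$, with $\sigma(\mathsf s)=\{\pi\}$ and $\sigma(\mathsf t)=\{\pi'\}$. Put

$$A^\pi=\{1\},\quad S^\pi=\Delta\times\{1\},\quad B^{\pi'}=\{1,3\},\quad R^{\pi'}=\{(1,1),(2,2)\},\quad S^{\pi'}=\{(1,3),(3,3)\},$$

and leave all other extensions empty. This structure satisfies all of $\mathcal K_0$ except its RIA. As there are no individual names, the preprocessing of GRS only rewrites axioms into equivalent ones.

We show by induction that every derived statement other than this RIA is true in the structure. Their rules preserve truth, so only applications with the RIA as a premise need checking. Without individual names, there are three.

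- Rule (S.3) only reproduces the RIA, since $\mathsf u\preceq\mathsf t$ is false for $\mathsf u\in\{\mathsf s,*\}$.
- Rule (L.6) yields $\Box_{\mathsf t}[\exists R.\mathsf{Self}\sqcap\exists S.\mathsf{Self}\sqsubseteq\exists T.\mathsf{Self}]$, whose left-hand side is empty.
- Rule (E.2) infers $\Box_{\mathsf t}[C\sqsubseteq\exists T.E]$ from $\Box_{\mathsf t}[C\sqsubseteq\exists R.D]$ and $\Box_{\mathsf t}[D\sqsubseteq\exists S.E]$. These premises force $C^{\pi'}\subseteq\{1\}$. The permitted concepts have the extensions $\emptyset$, $\{3\}$, $\{1,2\}$, $\{1,3\}$, and $\Delta$ at $\pi'$. So $C^{\pi'}=\emptyset$, and the conclusion is true.

Their refutation statement $\Box_*[\top\sqsubseteq\Box_*[\top\Rightarrow\bot]]$ is false in every structure, and hence is not derived. ∎
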